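# Quantum query complexity of linear and naïve Bayes' classifiers with many classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear and naïve Bayes' classifiers both invert a covariance that is pooled over all classes. We study how many quantum queries are needed to evaluate their discriminant functions. The training samples are unit vectors in $\mathbb R^d$ given by a state-preparation oracle, the class sizes are known, and the labels are given by a second oracle. Let $\lambda$ be a promised lower bound on the eigenvalues of the matrix to be inverted. Suppose that each of the $q$ classes has prior at least $1/(2q)$, that $\lambda d$ and $\epsilon\lambda$ are below small constants, and that the training set is suitably large. Then, for both classifiers, evaluating the discriminant of a class of prior $P_i$ to additive error $\epsilon$ takes

$$\Theta\left(\frac1{\epsilon\lambda^{3/2}}+\frac1{\epsilon\lambda\sqrt{P_i}}+\frac{q^{1/3}}{\epsilon^{2/3}\lambda}\right)$$

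queries. For arbitrary priors, our bounds agree up to constant factors and a constant rescaling of a cut-off on the rarest classes. The last term comes from collision finding, which the algorithm merges with matrix inversion. The first term remains when the labels are known in advance, so the naïve Bayes' classifier has no exponential speedup in the dimension in the worst case. We count queries, not gates.

**Keywords:** quantum query complexity, Bayes' classifiers, collision finding, adversary bound, compressed oracle

## 1. Introduction

A Gaussian Bayes' classifier scores each class by the Mahalanobis distance from a new point to the class mean. In the linear classifier, this distance is defined by the pooled within-class covariance matrix $S$. The naïve Bayes' classifier keeps only the diagonal of $S$. In either case, the score of one class depends on how all the other classes are centred.

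Several quantum algorithms have been proposed for classifiers of this type. In [2], Lloyd *et al* treated the nearest mean rule, which needs no covariance. In [3], Cong and Duan treated discriminant analysis, assuming oracles for the class means and the centred samples. In [1], Shao started from the samples themselves. For unit vectors with $S\succeq\lambda I$, he stated a running time of $\widetilde O(\sqrt d/\epsilon^2\lambda^2)$ for the linear discriminant. For the naïve Bayes' discriminant he stated $O((\log^2d+\log N)/\epsilon^3)$, where $N$ is the number of samples. He closed by asking for better ways to handle matrices which, like $S$, are given only indirectly.

The algorithms of [1] prepare the uniform superposition over a class with Hadamard gates. This presupposes that the positions of each class are known. In that case, the tools of [4, 5] already suggest the bound $\widetilde O(1/\epsilon\lambda^{3/2})$. The situation is different when the label of a sample has to be queried. Now $S$ is an average over *pairs of samples with equal labels*, and finding one such pair among $q$ equally likely classes costs about $q^{1/3}$ queries [6, 7]. Even the latest optimal linear system algorithms [8, 9] take the entries or a block-encoding of the matrix as given, so they do not account for this cost.

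In this paper, we determine the cost of evaluating both discriminants, for known class sizes and unit vectors. Theorem 1 is an upper bound for all priors, all $N$ and all $\epsilon\le1/\lambda$. Theorem 2 is a lower bound for all rational priors, $\lambda\le1/(8d)$, $\epsilon\le1/(3200\lambda)$ and suitably large $N$. It holds even if a query returns a whole labelled sample. Neither bound contains a logarithm. The priors enter through a concave program from which the rarest classes are removed, as in the instance-optimal testing bound of Valiant and Valiant [10]. The two theorems differ only by constant factors in the bound and in the removed mass. We draw three conclusions.

(i) Collision finding and matrix inversion need not be paid for separately. Consider deciding between two frequent classes in the presence of $q$ equally rare ones, with $S\succeq I/(8d)$ and a margin $d/3$. Running a collision search inside each step of an inversion would cost about $q^{1/3}\sqrt d$. The true complexity is $\Theta(\sqrt d+(qd)^{1/3})$. For $q=d$ this is $\Theta(d^{2/3})$, whereas $O(\sqrt d)$ queries suffice for known labels.

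(ii) Under mild conditions on the smallest prior, the effective number of classes is $(\sum_k1/P_k)^{1/2}$.

(iii) The two classifiers obey the same bounds. For $\lambda=1/(8d)$ and constant $\epsilon$, both need $\Omega(d^{3/2})$ queries even for known labels. Hence theorem 3 of [1] cannot hold as stated.

The algorithm is a solution of the adversary bound for general oracles, due to Belovs [11] and simplified by Belovs and Yolcu [12]. It stores a random table of labels, as do the element distinctness algorithms [13, 14], and splits a sum over pairs in the manner of Hoeffding [15]. The new step is a factorization of the resolvent identity for $S$ against this table. The lower bound uses Zhandry's compressed oracle [16], in the non-uniform form of Hamoudi and Magniez [17]. The new step there is a rotation of hidden class centres, which compares two ensembles that both contain hidden structure. Finding a collision in a non-uniform function was studied in [18]. We know of no earlier query bound for pooled covariances with queried labels.

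Sections 2 and 3 develop the tools for the upper and lower bounds. Section 4 recalls the classifiers and states the problem. Section 5 contains the main theorems and their consequences.

## 2. Estimate functions of an oracle

An *input* $\omega$ consists of unit vectors $x^1,\dots,x^N\in\mathbb R^d$, unitaries $U_t$ with $U_t|0\rangle=|x^t\rangle$, and a labelling $c:[N]\to[q]$. The class sizes $N_k=|c^{-1}(k)|\ge1$ are fixed, and $P_k=N_k/N$. Put

$$O_X=\sum_t|t\rangle\langle t|\otimes U_t,\qquad O_c|t,b\rangle=|t,b+c(t)\bmod q\rangle,\qquad O=O_X\oplus O_c .$$

A *query* is a possibly controlled call to $O$ or $O^\dagger$. In this section and in section 5.1, a prime marks an object belonging to a second input $\omega'$. We write $\Delta_t=1$ if $c(t)\ne c'(t)$, and $\Delta_t=0$ otherwise.

**Definition 1 (Relative $\gamma_2$-norm [11]).** Let $G(\omega,\omega')$ be a complex function on pairs from a family of inputs. Then $\operatorname{cost}(G)$ is the infimum of $\sup_\omega\|\alpha_\omega\|\cdot\sup_\omega\|\beta_\omega\|$ over all factorizations

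$$G(\omega,\omega')=\langle\alpha_\omega,((O-O')\otimes I)\beta_{\omega'}\rangle$$

in a finite-dimensional space. We write $G^*(\omega,\omega')=\overline{G(\omega',\omega)}$.

**Lemma 1.**

(i) The cost is subadditive and absolutely homogeneous, and $\operatorname{cost}(G^*)=\operatorname{cost}(G)$.

(ii) Multiplying $G$ by $\langle\xi_\omega,\zeta_{\omega'}\rangle$, where all these vectors have norm at most 1, does not increase the cost.

(iii) Let the vectors $\alpha_t$ depend only on $\omega$ and the vectors $\beta_t$ only on $\omega'$. Suppose $\sum_t\|\alpha_t\|^2\le A^2$ and $\sum_t\|\beta_t\|^2\le B^2$. Then each of

$$\sum_t\Delta_t\langle\alpha_t,\beta_t\rangle,\qquad \sum_t\langle\alpha_t,((x^t-x'^t)^T\otimes I)\beta_t\rangle\tag{1}$$

has cost at most $AB$.

*Proof.* For subadditivity, rescale each factorization so that its two suprema are equal, and take the direct sum. The claim on $G^*$ follows from $O'^\dagger-O^\dagger=O^\dagger(O-O')O'^\dagger$. For (ii), take tensor products. For (iii), use $\Delta_t=\langle t,c(t)|(O_c-O_{c'})|t,0\rangle$ and $(x^t-x'^t)^T=-\langle0|U_t^\dagger(U_t-U_t')U_t'^\dagger$. □

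The next lemma is known [11, 12]. We include the proof from [12].

**Lemma 2.** Let $\zeta_\omega$ be unit vectors with $\operatorname{cost}(1-\langle\zeta_\omega,\zeta_{\omega'}\rangle)<L$. Then $\zeta_\omega$, tensored with a fixed state, can be prepared to norm error $1/100$ with $O(1+L)$ queries.

*Proof.* Take a factorization of $G=1-\langle\zeta,\zeta'\rangle$ with $\|\alpha\|,\|\beta\|\le\sqrt L$. Put $v^\pm=(O^\dagger\alpha\pm\beta)/2$, $v=v^+\oplus Ov^-$ and $\hat O=O\oplus O^\dagger$. Then $\|v\|^2\le L$. Since $G=(G+G^*)/2$, expanding gives

$$G=\langle v,v'\rangle-\langle\hat Ov,\hat O'v'\rangle .$$

So, for a fixed unit vector $\xi$, the families $\xi\oplus\hat Ov$ and $\zeta\oplus v$ have the same Gram matrix. One unitary $U$ therefore maps the first family to the second.

Start from $T^{-1/2}(\xi\oplus\dots\oplus\xi\oplus v)$, with $T$ copies of $\xi$. In round $j$, apply $\hat O$ to the last summand, and then $U$ to the $j$th and last summands. The result is $T^{-1/2}(\zeta\oplus\dots\oplus\zeta\oplus v)$. Omitting $v$ at both ends causes an error of at most $2\sqrt{L/T}$. □

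In the following proposition, the reference state $\chi$ is paid for only once, whatever the precision.

**Proposition 1.** Let $f(\omega)\in[0,R]$ and $0<\epsilon\le R$. Let $\chi_\omega$ be unit vectors, and put $K=\langle\chi,\chi'\rangle$. Then $f$ can be estimated to error $\epsilon$, with probability at least $0.9$, using

$$O\big(1+\operatorname{cost}(1-K)+\epsilon^{-1}\operatorname{cost}(K(f-f'))\big)$$

queries.

*Proof.* Put

$$\vartheta=\frac{1+\mathrm if/R}{1-\mathrm if/R}=e^{2\mathrm i\arctan(f/R)},\qquad \phi=M^{-1/2}\sum_{j<M}\vartheta^j|j\rangle .$$

For a suitable $M=O(R/\epsilon)$, measuring $\phi$ in the Fourier basis determines $f$ to error $\epsilon$ with probability $0.95$. Moreover,

$$1-\langle\phi,\phi'\rangle=\frac{2\mathrm i(f-f')}{RM(1+\mathrm if/R)(1-\mathrm if'/R)}\sum_{j<M}\sum_{l<j}\bar\vartheta^{\,l}\vartheta'^{\,l}.$$

By lemma 1, $\operatorname{cost}(K(1-\langle\phi,\phi'\rangle))\le(M/R)\operatorname{cost}(K(f-f'))$. Apply lemma 2 to $\zeta=\chi\otimes\phi$, for which $1-\langle\zeta,\zeta'\rangle=(1-K)+K(1-\langle\phi,\phi'\rangle)$. □

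Our reference state is a random table of labels. Fix $\mathcal I\subseteq[q]$ and numbers $\rho_k\in(0,1]$ for $k\in\mathcal I$. Set $\rho_k=0$ for $k\notin\mathcal I$. Define

$$p_t=\rho_{c(t)}/N_{c(t)},\qquad \chi=\bigotimes_{t=1}^N\big(\sqrt{1-p_t}\,|\bot\rangle+\sqrt{p_t}\,|c(t)\rangle\big).\tag{2}$$

On average, the table contains $\rho_k$ members of class $k$.

**Lemma 3.** For the state (2), the following hold.

(i) $\operatorname{cost}(1-K)\le2(\sum_k\rho_k^2/P_k)^{1/2}$.

(ii) There are pairwise orthogonal vectors $\chi^{(r)}$, indexed by the samples $r$ with $c(r)\in\mathcal I$ and depending only on $\omega$, such that $\|\chi^{(r)}\|^2\le1/p_r$ and $\langle\chi^{(r)},\chi'\rangle=\Delta_rK$.

*Proof.* The $t$th factors of $\chi$ and $\chi'$ have inner product 1 if $\Delta_t=0$, and $\sqrt{(1-p_t)(1-p_t')}$ otherwise. Let $\chi_{<t}$ be the product of the first $t-1$ factors. Telescoping gives

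$$1-K=\sum_t\Delta_t\langle\chi_{<t},\chi'_{<t}\rangle\Big[(1-\sqrt{1-p_t})+\sqrt{1-p_t}\,(1-\sqrt{1-p_t'})\Big].$$

Each of the two sums has the first form in (1). Since $1-\sqrt{1-p}\le p$, each has cost at most $(N\sum_tp_t^2)^{1/2}=(\sum_k\rho_k^2/P_k)^{1/2}$.

For (ii), replace the $r$th factor of $\chi$ by

$$\sqrt{1-p_r}\,|\bot\rangle-\frac{1-p_r}{\sqrt{p_r}}\,|c(r)\rangle .$$

This vector is orthogonal to the factor it replaces, and its squared norm is $(1-p_r)/p_r$. Its inner product with the $r$th factor of $\chi'$ is $\Delta_r\sqrt{(1-p_r)(1-p'_r)}$. □

## 3. Distinguish random lists in a quantum computer

Let $\ell=(\ell_1,\dots,\ell_n)$ be a list over a finite alphabet. A *list query* is any unitary $\sum_t|t\rangle\langle t|\otimes V(t,\ell_t)$, where the unitaries $V(t,a)$ are fixed in advance.

We recall the compressed oracle [16, 17]. Suppose that the entries are independent with distribution $p$. Give each position $t$ a cell, with one basis vector for each symbol and an extra vector $|\bot\rangle$. On this cell define

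$$J=\sum_a\sqrt{p(a)}\,|a\rangle\langle\bot|,\qquad F=I-|\bot\rangle\langle\bot|-JJ^\dagger+J+J^\dagger.\tag{3}$$

The operator $F$ is a unitary involution that exchanges $|\bot\rangle$ and $\sum_a\sqrt{p(a)}|a\rangle$.

The random list is purified by applying $F$ to each cell of $|\bot\rangle^{\otimes n}$. A query $V$ is then controlled on the content of the addressed cell, and acts trivially on $\bot$. Conjugate the whole run by the product of all the operators $F$. The cells now start in $|\bot\rangle^{\otimes n}$, each query becomes $FVF$ with $F$ acting on the addressed cell, and the output distribution is unchanged.

For a second distribution $p'$ we have $\|F-F'\|\le4\|J-J'\|$. This gives the following bound, which is essentially due to Belovs [19].

**Proposition 2.** The acceptance probabilities of a $T$-query algorithm on independent entries from $p$ and from $p'$ differ by at most $8T\|\sqrt p-\sqrt{p'}\|_2$.

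Now take the alphabet $[q]\times\{\pm1\}$. For $\theta\in[0,\pi/4]^q$ and $s\in\{\pm1\}^q$, define

$$p_{\theta,s}(k,s_k)=P_k\cos^2\theta_k,\qquad p_{\theta,s}(k,-s_k)=P_k\sin^2\theta_k .$$

Thus $s_k$ is the centre of class $k$, and $\theta_k$ sets its spread. If the centres are hidden, a single sample from a class says nothing about its spread. The next proposition makes this quantitative.

**Proposition 3.** Draw $s$ uniformly, and then draw the entries independently from $p_{\theta,s}$. If $\theta$ is replaced by $\theta'=\theta+\delta$, the acceptance probability of a $T$-query algorithm changes by at most

$$96\,T^{3/2}\Big(\sum_kP_k^3\delta_k^4\Big)^{1/4}.$$

*Proof.* Purify $s$ by $q$ qubits, each starting in $|u\rangle=(|1\rangle+|{-1}\rangle)/\sqrt2$. Control the operators (3) on these qubits. Then

$$J=\sum_kJ_k,\qquad J_k=\sqrt{P_k}\sum_{y=\pm1}|k,y\rangle\langle\bot|\otimes D_{k,y}.$$

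Here $D_{k,y}$ acts on the $k$th qubit. It is diagonal, with entry $\cos\theta_k$ at $y$ and $\sin\theta_k$ at $-y$. Primes refer to $\theta'$. We fix the addressed cell in the estimates below. They are uniform in the address, so they also hold for addresses in superposition.

*Rotating the centres.* Let $R(\alpha)$ be the rotation through $\alpha$ in the ordered basis $|1\rangle,|{-1}\rangle$. Then

$$R(y\delta_k)D_{k,y}|u\rangle=D'_{k,y}|u\rangle\qquad(y=\pm1).\tag{4}$$

Let $\eta_k$ be the sum of $y$ over all cells that hold a symbol $(k,y)$. Let $\Gamma$ apply $R(\delta_k\operatorname{sgn}\eta_k)$ to the $k$th qubit for every $k$, where $\operatorname{sgn}0=0$. The unitary $\Gamma$ fixes the initial state, and commutes with $V$ and with the operations of the algorithm. So, in the run for $\theta$, we may replace $F$ by $\widetilde F=\Gamma F\Gamma^\dagger$.

Put $\widetilde J=\Gamma J\Gamma^\dagger$ and $E=\widetilde J-J'$. Then $E=\sum_kE_k$, where

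$$E_k=\sqrt{P_k}\sum_y|k,y\rangle\langle\bot|\otimes\Big[R(\delta_k\operatorname{sgn}(\eta_k+y))\,D_{k,y}\,R(-\delta_k\operatorname{sgn}\eta_k)-D'_{k,y}\Big]$$

and $\eta_k$ is computed from the other cells. Each bracket has norm at most $3|\delta_k|$. Hence $\|E_k\|^2\le18P_k\delta_k^2$.

Call class $k$ *untouched* if no cell holds that class and the $k$th qubit is in the state $|u\rangle$. Let $Q_k$ project onto the orthogonal complement of this subspace. These projectors commute. Define

$$W=\sum_kP_k\delta_k^2Q_k .$$

The operator $E_k$ commutes with $Q_j$ for $j\neq k$. We have $Q_kE_k=E_k$, because $E_k$ writes class $k$ into a cell. We also have $E_kQ_k=E_k$, by (4). The $E_k$ have orthogonal ranges, so $E^\dagger E\preceq18W$. Since $E$ preserves every joint eigenspace of the $Q_k$, and $W$ is a scalar on each, also $EE^\dagger\preceq18W$.

*Growth of $W$.* Put $L=(\sum_kP_k^3\delta_k^4)^{1/2}$. The operator $J_k'$ commutes with $Q_j$ for $j\ne k$, and $Q_kJ'_k=J'_k$. Therefore

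$$[W,J']=\sum_kP_k\delta_k^2\,J_k'(I-Q_k).$$

The summands have orthogonal ranges and $\|J'_k\|^2=P_k$. So $\|[W,J']\|\le L$, and hence $\|[W,F']\|\le4L$. The expectation of $W$ is initially zero, and only the $2T$ applications of $F'$ can change it. It is therefore at most $8TL$ throughout the run for $\theta'$.

*Comparing the runs.* We have $E=E|\bot\rangle\langle\bot|$ and $|\bot\rangle\langle\bot|F'=J'^\dagger$. Thus (3) gives

$$\widetilde F-F'=E+E^\dagger-\widetilde JE^\dagger-EF'.$$

Let $\psi$ be the state of the run for $\theta'$ just before an application of $F'$. Both $\psi$ and $F'\psi$ have $W$-expectation at most $8TL$. Consequently,

$$\|(\widetilde F-F')\psi\|\le4\sqrt{18\cdot8TL}=48\sqrt{TL}.$$

Summing over the $2T$ applications bounds the distance between the two final states by $96T^{3/2}\sqrt L$. □

Class sizes are fixed in our problem, so we need a version with exact counts. Suppose that all $nP_k$ are integers. A *$(\theta,s)$-list* has $nP_k$ entries of class $k$, of which exactly $\lfloor nP_k\sin^2\theta_k\rfloor$ have $y=-s_k$. The order is arbitrary.

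**Lemma 4.** There is a constant $C$ with the following property. Suppose that a $T$-query algorithm distinguishes all $(\theta,s)$-lists from all $(\theta+\delta,s)$-lists with probability $2/3$, without being told $s$. If $n\ge C(T^3+qT^2)$, then

$$T=\Omega\Big(\Big(\sum_kP_k\delta_k^2\Big)^{-1/2}+\Big(\sum_kP_k^3\delta_k^4\Big)^{-1/6}\Big).\tag{5}$$

*Proof.* Zhandry [20] proved that $T$ queries distinguish a random permutation of $[n]$ from a random function $[n]\to[n]$ with advantage $O(T^3/n)$. As observed in [19], it follows that a randomly ordered list can be replaced by independent draws from its empirical distribution, at a loss of $O(T^3/n)$.

For a $(\theta,s)$-list, the empirical distribution is within $2q/n$ of $p_{\theta,s}$ in $\ell_1$-norm. By proposition 2, replacing it by $p_{\theta,s}$ loses a further $O(T\sqrt{q/n})$. So, for large $C$, the algorithm distinguishes independent draws from $p_{\theta,s}$ and $p_{\theta+\delta,s}$ with advantage at least $1/4$, for every $s$.

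Since $\|\sqrt{p_{\theta,s}}-\sqrt{p_{\theta+\delta,s}}\|_2^2\le\sum_kP_k\delta_k^2$, proposition 2 gives the first term of (5). Averaging over $s$ and using proposition 3 gives the second. □

## 4. Bayes' classifiers

The class means, the class covariances and the pooled covariance are

$$m_k=\frac1{N_k}\sum_{c(t)=k}x^t,\qquad S_k=\frac1{N_k}\sum_{c(t)=k}(x^t-m_k)(x^t-m_k)^T,\qquad S=\sum_kP_kS_k .$$

For a known unit vector $x$, the discriminants of class $i$ are

$$g_i^{\rm linear}(x)=\tfrac12x^TS^{-1}x-\tfrac12(x-m_i)^TS^{-1}(x-m_i)+\log P_i,\tag{6}$$

$$g_i^{\rm bayes}(x)=-\tfrac12(x-m_i)^T(\operatorname{diag}S)^{-1}(x-m_i)+\log P_i .\tag{7}$$

These are equations (42) and (44) of [1]. In (7), each squared deviation is divided by the variance, as in the proof of theorem 3 of [1]. The classifier outputs the class with the largest discriminant.

We are promised that $S\succeq\lambda I$ in the linear case, and that $\operatorname{diag}S\succeq\lambda I$ in the naïve case. Since the samples are unit vectors, $\operatorname{tr}S_k\le1$ and $\lambda\le1/d$. The task is to estimate the discriminant to additive error $\epsilon$, with probability at least $2/3$. We say that the *labels are known* if $c$ is fixed in advance, for example because the samples are sorted by class.

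For $0<\gamma<1$, list the classes in nondecreasing order of prior. Remove the longest initial segment whose total prior is at most $\gamma$, and call the remaining set $\mathcal I_\gamma$. Define

$$Z_\gamma=\max\Big\{\sum_{k\in\mathcal I_\gamma}P_k^{1/3}v_k^{2/3}\ :\ 0\le v_k\le1,\ \sum_{k\in\mathcal I_\gamma}P_kv_k\le\lambda\Big\},\tag{8}$$

$$\Phi_\gamma=\frac1{\epsilon\lambda^{3/2}}+\frac1{\epsilon\lambda\sqrt{P_i}}+\frac{\sqrt{Z_\gamma}}{\tau^{2/3}},\qquad\text{where }\tau=\epsilon\lambda^2 .\tag{9}$$

The variable $v_k$ represents the variance of class $k$ in a direction where the pooled variance is about $\lambda$. The number $\tau$ is the accuracy to which that pooled variance is needed.

**Lemma 5.** Let $v^*$ attain the maximum in (8), and put $H=\sum_k1/P_k$.

(i) All $v_k^*$ are positive, and every feasible $v$ satisfies $\sum_{k\in\mathcal I_\gamma}P_k^{1/3}(v_k^*)^{-1/3}v_k\le Z_\gamma$.

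(ii) $Z_\gamma\le\lambda^{2/3}H^{1/3}$. Equality holds if $\gamma<P_{\min}$ and $\lambda\le P_{\min}^2H$.

*Proof.* Suppose that some $v_k^*$ is zero. Moving a fraction $t$ of the way to the feasible point $(\lambda,\dots,\lambda)$ gains order $t^{2/3}$ and loses only $O(t)$, a contradiction. So the objective is differentiable at $v^*$. Its derivative in the direction $v-v^*$ is nonpositive, which is (i).

For (ii), apply Hölder's inequality to $\sum_k(P_kv_k)^{2/3}(1/P_k)^{1/3}$. Under the stated conditions, $v_k=\lambda/(P_k^2H)$ is feasible and gives equality. □

## 5. Query complexity of Bayes' classifiers

### 5.1. Upper bound

Fix $\mathcal I$ and $\rho$ as in (2), and put $S_{\mathcal I}=\sum_{k\in\mathcal I}P_kS_k$. The following lemma is the main step. It allows a matrix $Y$ in place of a vector, so that both classifiers are covered.

**Lemma 6.** Let $Y=Y_\omega$ be a real matrix with $d$ rows. Suppose that, for every input,

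$$\|Y\|_F\le A,\qquad\sum_{k\in\mathcal I}\frac{P_k}{\rho_k}\operatorname{tr}(Y^TS_kY)\le B^2 .$$

Then $K\operatorname{tr}(Y^T(S_{\mathcal I}-S'_{\mathcal I})Y')$ has cost at most $12AB$.

*Proof.* Write $x^{tr}=x^t-x^r$. Put $w_{tr}=1/(2NN_k)$ if $c(t)=c(r)=k\in\mathcal I$, and $w_{tr}=0$ otherwise. For $k\in\mathcal I$,

$$P_kS_k=\sum_{c(t)=c(r)=k}w_{tr}\,x^{tr}(x^{tr})^T .$$

We will use $\|x^{tr}\|\le2$ and $\sum_rw_{tr}\le1/(2N)$. Since $\rho_k\le1$, we also have $\sum_{t,r}w_{tr}\|Y^Tx^{tr}\|^2\le B^2$.

Let $\Delta_{tr}=\Delta_t+\Delta_r-\Delta_t\Delta_r$. This is 1 if either label differs between the two inputs. Otherwise it is 0, and $w_{tr}=w'_{tr}$. Put $h_{tr}=w_{tr}\,x^{tr}(x^{tr})^TY$. With the Frobenius inner product, define

$$G=\sum_{t,r}\Delta_{tr}\langle h_{tr},Y'\rangle+\sum_{t,r}(1-\Delta_{tr})\,w_{tr}\,\langle Y^Tx^{tr},\,Y'^T(x^{tr}-x'^{tr})\rangle .$$

Comparing terms pair by pair shows that $\operatorname{tr}(Y^T(S_{\mathcal I}-S'_{\mathcal I})Y')=G-G^*$. As $K^*=K$, it suffices to prove $\operatorname{cost}(KG)\le6AB$. We split $G$ into three parts.

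*The data part.* By antisymmetry in $t$ and $r$, the second sum in $G$ equals

$$2\sum_{t,r}(1-\Delta_{tr})\,w_{tr}\,\langle Y^Tx^{tr},Y'^T(x^t-x'^t)\rangle .$$

Observe that

$$(1-\Delta_{tr})\,w_{tr}=\sqrt{w_{tr}w'_{tr}}\;\langle c(t)|c'(t)\rangle .$$

Indeed, if $c(t)=c'(t)$ and both weights are nonzero, then $c(r)=c'(r)$. So this part has the second form in (1), with

$$\alpha_t=2\sum_r\sqrt{w_{tr}}\,(Y^Tx^{tr})\otimes|r,c(t)\rangle,\qquad\beta_t=\sum_r\sqrt{w'_{tr}}\;Y'\otimes|r,c'(t)\rangle .$$

Here $Y'$ is viewed as a vector in the tensor product of its two index spaces. The sums of squared norms are at most $4B^2$ and $A^2/2$. The cost is at most $\sqrt2AB$.

*The part with one label.* Since $h_{tr}=h_{rt}$, the terms $\Delta_t+\Delta_r$ contribute $2\sum_t\Delta_t\langle\sum_rh_{tr},Y'\rangle$. By the Cauchy–Schwarz inequality,

$$\sum_t\Big\|\sum_rh_{tr}\Big\|_F^2\le\frac1{2N}\sum_{t,r}4w_{tr}\|Y^Tx^{tr}\|^2\le\frac{2B^2}N .$$

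Also $\sum_t\|Y'\|_F^2\le NA^2$. The cost is at most $2\sqrt2AB$.

*The part with two labels.* This is where the table is used. By lemma 3(ii),

$$K\sum_{t,r}\Delta_t\Delta_r\langle h_{tr},Y'\rangle=\sum_t\Delta_t\Big\langle\sum_r\chi^{(r)}\otimes h_{tr},\ \chi'\otimes Y'\Big\rangle,$$

where $r$ ranges over the samples with $c(r)\in\mathcal I$. The $\chi^{(r)}$ are orthogonal, so the squared norms of the left vectors sum to at most

$$\sum_{t,r}\frac{\|h_{tr}\|_F^2}{p_r}\le\sum_{k\in\mathcal I}\frac{N_k}{\rho_k}\cdot\frac4{2NN_k}\,P_k\operatorname{tr}(Y^TS_kY)\le\frac{2B^2}N .$$

The cost is at most $\sqrt2AB$.

Multiplying the first two parts by $K$ does not increase their costs. The total is at most $4\sqrt2AB\le6AB$. □

**Theorem 1.** Let $0<\epsilon\le1/\lambda$. For any class sizes, each of the discriminants (6) and (7) can be estimated to error $\epsilon$ with $O(\Phi_{\tau/32})$ queries. If the labels are known, $O(1/\epsilon\lambda^{3/2})$ queries suffice.

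*Proof.* Put $\gamma=\tau/32$, $\mathcal I=\mathcal I_\gamma$ and $Z=Z_\gamma$. Let $M=S_{\mathcal I}$ in the linear case, and $M=\operatorname{diag}S_{\mathcal I}$ in the naïve case. Since $\|S-S_{\mathcal I}\|\le\gamma\le\lambda/32$, we have $M\succeq\lambda I/2$.

Let $u$ be $x$ or $x-m_i$, so that $\|u\|\le2$. Using $M$ in place of the full matrix changes the quadratic form at $u$ by at most $8\gamma/\lambda^2=\epsilon/4$. It is therefore enough to estimate

$$f=u^TM^{-1}u\in[0,8/\lambda]$$

to error $\epsilon/4$ with probability $0.9$, for each choice of $u$.

Put $z=M^{-1}u$, so that $\|z\|\le4/\lambda$. The resolvent identity reads

$$f-f'=(u-u')^T(z+z')-z^T(M-M')z'.\tag{10}$$

*The mean.* The first term of (10) vanishes for $u=x$. For $u=x-m_i$, let $1_t$ indicate that $c(t)=i$. Then

$$N_i(m_i-m_i')=\sum_t\Delta_t1_tx^t-\sum_t\Delta_t1'_tx'^t+\sum_t1_t1_t'(x^t-x'^t).$$

Take the inner product with $z'/N_i$. By lemma 1(iii), each of the first two sums has cost at most $4/(\lambda\sqrt{P_i})$, and the third has cost at most $4/\lambda$. The term with $z$ is obtained by applying $*$ and changing the sign. So the first term of (10) has cost $O(1/\lambda\sqrt{P_i})$.

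*The covariance.* Let $Y=z$ in the linear case. In the naïve case, let $Y$ be the diagonal matrix with diagonal $z$. In both cases,

$$z^T(M-M')z'=\operatorname{tr}(Y^T(S_{\mathcal I}-S_{\mathcal I}')Y'),\qquad\|Y\|_F\le4/\lambda .$$

The numbers $v_k=\lambda^2\operatorname{tr}(Y^TS_kY)/16$ lie in $[0,1]$, and $\sum_{k\in\mathcal I}P_kv_k=\lambda^2f/16\le\lambda$. So they are feasible in (8).

Choose the table, independently of the input, by

$$\rho_k=\min\{1,\ \tau^{-2/3}(P_k^2v_k^*)^{1/3}\}\qquad(k\in\mathcal I).$$

Then $\sum_k\rho_k^2/P_k\le\tau^{-4/3}Z$. By lemma 5(i),

$$\sum_{k\in\mathcal I}\frac{P_kv_k}{\rho_k}\le\sum_{k\in\mathcal I}P_kv_k+\tau^{2/3}\sum_{k\in\mathcal I}P_k^{1/3}(v_k^*)^{-1/3}v_k\le\lambda+\tau^{2/3}Z .$$

Lemmas 3 and 6 now give

$$\operatorname{cost}(1-K)\le\frac{2\sqrt Z}{\tau^{2/3}},\qquad\operatorname{cost}(K(f-f'))=O\Big(\frac1{\lambda\sqrt{P_i}}+\frac{\sqrt\lambda+\tau^{1/3}\sqrt Z}{\lambda^2}\Big).$$

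Since $\epsilon\lambda^2=\tau$, proposition 1 yields the bound $O(\Phi_\gamma)$.

If the labels are known, then all $\Delta_t$ vanish. Hence $K=1$ for every choice of $\rho$, and we take $\rho_k=1$ on $\mathcal I$. The mean then has cost $O(1/\lambda)$ and the covariance has cost $O(\lambda^{-3/2})$. □

### 5.2. Lower bound

We first turn a $(\theta,s)$-list of length $n$ into a training set of size $N=2(d-1)n$. Replace each entry $(k,y)$ by the unit vectors

$$(ye_1\pm e_j)/\sqrt2,\qquad j=2,\dots,d,\tag{11}$$

all with label $k$. Choose each $U_t$ as a fixed function of $x^t$. Then a query to the training set is a list query. The same is true of a query that returns the label and all coordinates of a sample.

Let $\mu_k$ be the mean of $y$ in class $k$, and put $\sigma=\sum_kP_k(1-\mu_k^2)$. Then

$$m_k=\frac{\mu_ke_1}{\sqrt2},\qquad S=\operatorname{diag}\Big(\frac\sigma2,\frac1{2(d-1)},\dots,\frac1{2(d-1)}\Big).\tag{12}$$

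At $x=e_2$, each discriminant equals $-\mu_i^2/(2\sigma)$ plus a known constant. This value depends neither on $s$ nor on the order of the list.

**Theorem 2.** Let $d\ge2$, $\lambda\le1/(8d)$ and $\epsilon\le1/(3200\lambda)$. Fix positive rational priors and a class $i$. For every sufficiently large $N$ such that all $NP_k/(2(d-1))$ are integers, estimating either discriminant to error $\epsilon$ requires $\Omega(\Phi_{3200\tau})$ queries.

If the labels are known, $\Omega(1/\epsilon\lambda^{3/2})$ queries are required for infinitely many $N$. Both bounds hold even if a query returns a whole labelled sample.

*Proof.* Put $\gamma=3200\tau\le\lambda$ and $Z=Z_\gamma$. We may assume that the algorithm makes $T\le\Phi_\gamma$ queries, so lemma 4 applies for large $n$.

We parametrize a list by $a_k=\sin2\theta_k$. Up to rounding, $1-\mu_k^2=a_k^2$. Write

$$\sigma(a)=\sum_kP_ka_k^2,\qquad g(a)=-\frac{1-a_i^2}{2\sigma(a)} .$$

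We compare $a$ with $a+b$, where $2\sqrt\lambda\le a_k\le1/2$ and $0\le b_k\le1/4$. On this range, the change of angle satisfies $0\le\delta_k\le b_k$. Also $\sigma(a)\ge4\lambda$, and

$$g(a+b)-g(a)=\frac{b_i(2a_i+b_i)}{2\sigma(a+b)}+\frac{(1-a_i^2)\,(\sigma(a+b)-\sigma(a))}{2\sigma(a)\,\sigma(a+b)} .$$

Both terms are nonnegative. If $\sigma(a+b)\le5\lambda$, their sum is at least $3\epsilon$ in each of the following two cases:

$$\sigma(a+b)-\sigma(a)=\gamma/16,\qquad\text{or}\qquad a_i=1/2\ \text{ and }\ b_i=30\epsilon\lambda .\tag{13}$$

Rounding changes $1-\mu_k^2$ by at most $4/(nP_k)$. For large $n$, it therefore changes $\sigma$ by at most $\lambda$ and the discriminant by at most $\epsilon/4$. By (12), both families of training sets then satisfy $S\succeq\lambda I$, and an $\epsilon$-estimate distinguishes them. Lemma 4 gives

$$T=\Omega\Big(\Big(\sum_kP_kb_k^2\Big)^{-1/2}+\Big(\sum_kP_k^3b_k^4\Big)^{-1/6}\Big).\tag{14}$$

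It remains to choose $a$ and $b$ for each term of (9).

*First term.* Take all $a_k=2\sqrt\lambda$, and take all $b_k$ equal so that the first case of (13) holds. Then $b_k\le\gamma/(64\sqrt\lambda)$. So (14) gives $T=\Omega(\sqrt\lambda/\gamma)=\Omega(1/\epsilon\lambda^{3/2})$.

For known labels, use this construction with a single class. Then fill each of the $q$ classes with copies of the resulting training set, in numbers proportional to the priors. The mean and the matrix $S$ are unchanged, so the same bound follows.

*Second term.* If $P_i\ge\lambda$, this term is at most the first. Otherwise take $a_i=1/2$ and $b_i=30\epsilon\lambda$. For $k\ne i$, take $a_k=2\sqrt\lambda$ and $b_k=0$. Then $\sigma(a+b)\le4\lambda+9P_i/16\le5\lambda$, and (14) gives $T=\Omega(1/\epsilon\lambda\sqrt{P_i})$.

*Third term.* Extend $v^*$ by zero outside $\mathcal I_\gamma$, and take

$$a_k=\max\{\sqrt{v_k^*}/2,\ 2\sqrt\lambda\}.$$

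Then $\sigma(a)\le17\lambda/4$. We claim that some $b\in[0,1/4]^q$ satisfies

$$\sigma(a+b)-\sigma(a)\ge\gamma/16,\qquad\sum_kP_k^3b_k^4\le\gamma^4/Z^3 .\tag{15}$$

Put $h=\gamma/Z$, and first try $b_k=\frac14h\,(v_k^*)^{1/6}P_k^{-2/3}$. If all these numbers are at most $1/4$, then

$$\sigma(a+b)-\sigma(a)\ge\sum_kP_k\sqrt{v_k^*}\,b_k=\frac{hZ}4=\frac\gamma4,\qquad\sum_kP_k^3b_k^4\le h^4Z=\frac{\gamma^4}{Z^3}.$$

Otherwise, some class in $\mathcal I_\gamma$ has $P_k<h^{3/2}$. Consider the removed classes together with the first class of $\mathcal I_\gamma$. Their total prior exceeds $\gamma$, and each has prior below $h^{3/2}$. So we can choose $b\in[0,1/4]^q$ supported on them with $\sum_kP_kb_k^2=\gamma/16$. The first inequality of (15) follows, and

$$\sum_kP_k^3b_k^4\le h^3\sum_kP_kb_k^2\le h^3\gamma=\gamma^4/Z^3 .$$

This proves the claim.

Scale $b$ down until the first inequality of (15) is an equality. Then $\sigma(a+b)\le5\lambda$, and the first case of (13) holds. Now (14) gives $T=\Omega(\sqrt Z/\gamma^{2/3})$, as required. □

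**Remark 1.** The hard training sets need not be huge. In the first statement of theorem 2, the conditions of lemma 4 and the rounding estimates hold once $N\ge C'd(\Phi_\gamma^3+q\Phi_\gamma^2)$, for an absolute constant $C'$. When $\lambda=\Theta(1/d)$, the matrices (12) used in the proof have bounded condition number.

**Remark 2.** For $\lambda=1/(8d)$ and constant $\epsilon$, theorem 2 gives $\Omega(d^{3/2})$ queries for the naïve Bayes' discriminant. This holds with known labels and $N=\operatorname{poly}(d)$, so it contradicts theorem 3 of [1] as stated. The last step of that proof estimates the discriminant multiplied by the smallest feature variance, which is at most $1/d$. The cost of undoing this scaling is not included there.

### 5.3. Consequences

**Corollary 1.** Under the assumptions of the first statement of theorem 2, the query complexity of either discriminant is

$$\Theta\left(\frac1{\epsilon\lambda^{3/2}}+\frac1{\epsilon\lambda\sqrt{P_i}}+\frac{(\sum_k1/P_k)^{1/6}}{\epsilon^{2/3}\lambda}\right)\tag{16}$$

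in each of the following cases.

(i) Every prior is at least $1/(2q)$. Here $(\sum_k1/P_k)^{1/6}=\Theta(q^{1/3})$.

(ii) $3200\epsilon\lambda^2<P_{\min}$ and $\lambda\le P_{\min}^2\sum_k1/P_k$.

*Proof.* The upper bound and case (ii) follow from lemma 5(ii) and theorems 1 and 2. In case (i), we have $q^2\le H\le2q^2$. Since $\gamma=3200\tau\le1/16$, at most $q/8$ classes are removed. Taking $v_k=\lambda$ in (8) gives $Z_\gamma=\Omega(q^{2/3}\lambda^{2/3})$. □

In case (i) with $\lambda=\Theta(1/d)$, the last term of (16) dominates for a class of constant prior when $\epsilon=\Theta(1)$ and $q\ge d^{3/2}$. For equal priors it matters only at coarser accuracy, for instance when $q=d$ and $\epsilon\ge\sqrt d$.

The cube root also appears when only the predicted label is wanted.

**Corollary 2.** Let $d\ge9$ and $q\ge2$. Suppose that classes 1 and 2 have prior $1/4$, and that $q$ further classes have prior $1/(2q)$ each. We are promised that $S\succeq I/(8d)$. We are also promised that the discriminant of class 1 or class 2 exceeds all others by at least $d/3$. For either classifier, finding the predicted label takes

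$$\Theta\big(\sqrt d+(qd)^{1/3}\big)$$

queries. The upper bound holds for all $N$. The lower bound holds for infinitely many $N$, even if $S$ has condition number at most 3.

*Proof.* For the upper bound, estimate the first two discriminants to error $d/7$, using theorem 1, lemma 5(ii) and a constant number of repetitions.

For the lower bound, build the $q$ rare classes by (11), from a list with equal priors. Let class 1 consist of copies of $(e_1+e_3)/\sqrt2$, and class 2 of copies of $(e_2+e_3)/\sqrt2$. Take $x=e_3$, and put $\beta=1/(4(d-1))$. Then $S=\operatorname{diag}(\sigma/4,\beta,\dots,\beta)$, so the two classifiers agree.

Compare $a_k=(2(d-1))^{-1/2}$ with twice this value. Up to rounding, $S_{11}$ is $\beta/2$ in the first case and $2\beta$ in the second. Put $r=(1-1/\sqrt2)^2<0.09$. The squared Mahalanobis distances from $x$, multiplied by $\beta$, are as follows.

- For class 1, the value is $1+r$ in the first case and $1/4+r$ in the second.
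- For class 2, it is $1/2+r$ in both cases.
- For each rare class, it is at least 1.

So class 2 wins in the first case and class 1 in the second, by a margin of at least $(d-1)/2$. For large $n$, all promises survive rounding. Since $\delta_k=O(d^{-1/2})$, lemma 4 gives $\Omega(\sqrt d+(qd)^{1/3})$. □

**Remark 3.** Apply lemma 4 with equal priors to $a_k=1/4$ and $a_k=1/2$. The two values of $S_{11}$ differ by a constant. Hence a single block-encoding of $S$, with constant normalization and small constant error, already costs $\Omega(q^{1/3})$ queries. The whole classification in corollary 2 costs only $O(d^{1/3})$ times this amount when $q\ge\sqrt d$.

Table 1 collects the results.

**Table 1.** Cost of evaluating the discriminant of class $i$. The bounds of [1] are running times, with $\kappa=1/\lambda$ under the normalization $I/\kappa\preceq S\preceq I$ used there. The last two columns are query complexities, under the assumptions of theorem 2 and corollary 1 respectively.

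| Classifier | Stated in [1] | Known labels | Queried labels |
|---|---|---|---|
| Linear | $\widetilde O(\sqrt d/\epsilon^2\lambda^2)$ | $\Theta(1/\epsilon\lambda^{3/2})$ | Equation (16) |
| Naïve Bayes | $O((\log^2d+\log N)/\epsilon^3)$ | $\Theta(1/\epsilon\lambda^{3/2})$ | Equation (16) |

## 6. Conclusions

For known class sizes, the cost of evaluating a linear or naïve Bayes' discriminant is a sum of three terms. They come from resolving a small variance, locating the mean of the scored class, and comparing samples within the other classes. The last two are absent when the data have been sorted by label. Our lower bounds show what must be paid without that preprocessing.

Three questions remain open. The unitaries supplied by lemma 2 need not have small circuits, so we have not shown that (16) is attainable as a running time. We have not treated unknown class sizes, on which the pair weights in lemma 6 depend. Finally, we have not determined the cost of finding the best of all classes without the promise of corollary 2.
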